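# Beyond the Invariant-Feature Subspace: Sharp Limits of Domain Generalization with Class-Specific Spurious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

ISR-Multiclass (Wang et al., 2023) pools the spurious directions of $k$ classes and removes all of them. Its authors point out that a feature can be spurious for one class and invariant for another, but their guarantee assumes one spurious subspace for all classes. We determine how far that guarantee extends when every class has its own spurious subspace and every pair of classes has invariant margin at least $\Delta$. First, every linear classifier can be at chance level, however large $\Delta$ is. Second, nonlinear predictors that are exactly invariant still exist. Their optimal worst-case error is $\Theta(\min\{1,k\Phi(-\Delta/2)\})$, with a sharp transition at $\Delta^2=8\ln k$. Third, without the invariance requirement, the optimal worst-case accuracy is exactly $\mathbb E\,\Phi(G+\Delta/\sqrt2)^{k-1}$ for every $k$ and $\Delta$, where $G\sim\mathcal N(0,1)$. Its transition is at $\Delta^2=4\ln k$. This value is the same as for a shared spurious subspace, and a polynomial-time algorithm, **ISR-Tournament**, attains it to any precision. Thus, in the worst case at a given margin, class-specific spurious features cost nothing, while insisting on invariance doubles the required signal-to-noise ratio. The algorithm also shows that the regular simplex is least favorable for testing $k$ separated convex hypotheses on a Gaussian mean.

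## 1 Introduction

A common approach to domain generalization is to extract features that behave identically in all environments and to predict from those alone (Arjovsky et al., 2019). In the Gaussian model of Rosenfeld et al. (2021), Invariant-feature Subspace Recovery (ISR) does this with linear algebra (Wang et al., 2022, 2023). ISR-Cov finds the spurious subspace from two environments with different variances. ISR-Multiclass finds a $d_s$-dimensional spurious subspace from the class means of $\lceil d_s/k\rceil+1$ environments.

In motivating ISR-Multiclass, Wang et al. (2023, Section 4.2) recall a finding of Singla and Feizi (2022): whether a feature is spurious depends on the class. Flowers, for instance, are incidental in pictures of butterflies and essential in pictures of flowers. They set aside the idea of one transformation per class, since the label is unknown at test time, and analyze a model with a common spurious subspace.

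We ask what can be achieved when the spurious subspaces do differ. Two classes can still be compared after removing the spurious directions of both, and we call the distance that remains their *margin*. The difficulty is to combine these comparisons. A comparison between two wrong classes is controlled by the environment and can come out either way.

Table 1 gives the answer for three families of predictors.

| Predictors | Best accuracy guaranteed at margin $\Delta$ | Critical $\Delta^2$ | Result |
|---|---|---|---|
| Linear, including ISR-Multiclass ($k\ge3$) | $1/k$ | none | Theorem 1 |
| Built on any invariant representation | $1-\Theta(\min\{1,k\Phi(-\Delta/2)\})$ | $8\ln k$ | Theorem 2 |
| Unrestricted (ISR-Tournament) | exactly $\mathbb E\,\Phi(G+\Delta/\sqrt2)^{k-1}$ | $4\ln k$ | Theorem 3, Corollary 4 |

*Table 1: Summary of results. Accuracy is the worst case over classes and environments.*

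Our main result, Theorem 3, compares the two models. Any class-wise accuracies achievable with a shared spurious subspace can be matched, to any precision, with class-specific subspaces whose margins are at least as large. Invariant predictors cannot do this. If $\Delta^2=c\ln k$ with $4<c<8$, there are instances on which the accuracy of ISR-Tournament tends to one while that of every invariant predictor tends to zero.

We also determine the environment complexity (Theorem 6). Two environments with different variances still suffice. With equal variances, exactly $d_s+1$ are needed for every $k$, so the factor-$k$ saving of ISR-Multiclass does not extend.

## 2 Related Work

**Provable Domain Generalization.** Rosenfeld et al. (2021), Chen et al. (2021), Wang et al. (2022, 2023) and Zhou et al. (2026) study models with one invariant subspace common to all classes. We use the moment differences of Chen et al. and Wang et al. to learn each class's spurious subspace. Our contribution concerns prediction once these subspaces are known.

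**The Cost of Invariance.** Zhao et al. (2019) show that matching marginal feature distributions hurts when label proportions shift. Our lower bound holds with fixed label proportions and applies to class-conditional invariance. An invariant predictor in our sense is a multi-class version of a *similar test*. Our construction of one uses the classical idea of fixing error probabilities conditionally on the nuisance statistic (Linnik, 1968).

**Testing Convex Hypotheses.** Two convex hypotheses on a Gaussian mean are exactly as hard as their two closest points (Burnashev, 1979). For more hypotheses, the closest work aggregates pairwise tests (Birgé, 2006; Goldenshluger et al., 2015). Those guarantees add up pairwise errors, so with equal distances they need $\Delta^2\ge(8-o(1))\ln k$. We halve this requirement and obtain the exact worst-case risk. For hypotheses that are single points, monotonicity in the pairwise distances follows from Gaussian comparison in the style of Slepian (1962). See Mourtada (2023), and Aishwarya and Li (2024) for an entropic version. We know of no earlier extension to three or more convex hypotheses.

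**Potential-Based Algorithms.** ISR-Tournament tracks a vector of promised payoffs and controls it with a time-dependent potential. This idea comes from approachability (Blackwell, 1956), dual games (De Meyer, 1996) and drifting games (Freund, 1995; Schapire, 2001). We also use Gaussian data splitting (see Leiner et al., 2021) and Thomson's principle for electrical flows (see Doyle and Snell, 1984). The versions we need are proved below.

## 3 Problem Setup

**Notation.** We write $\Phi$ for the standard normal distribution function, $\mathbf e_i$ for the standard basis vectors, and $\operatorname{softmax}(\theta)_i=e^{\theta_i}/\sum_j e^{\theta_j}$. There are $k\ge2$ classes with fixed positive prior probabilities.

### 3.1 Class-Specific Spurious Features

Class $y$ has a spurious subspace $S_y\subseteq\mathbb R^d$ and an invariant mean $\mu_y\in S_y^\perp$. Let $Q_y$ be the orthogonal projection onto $S_y$, let $P_y=I-Q_y$, and let $d_s=\max_y\dim S_y$. In environment $e$, a sample of class $y$ is

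$$x=Rz,\qquad z=\mu_y+P_yg+\xi,\qquad g\sim\mathcal N(0,I_d),\quad \xi\sim\nu_{ye}. \tag{1}$$

Here $R$ is invertible, $\nu_{ye}$ is any distribution on $S_y$, and $\xi$ is independent of $g$. An *instance* is a choice of $d$, $R$ and $(\mu_y,S_y)_{y\in[k]}$.

An environment is *Gaussian* if $\nu_{ye}=\mathcal N(\mu_{ye},\sigma_e^2Q_y)$ with $\mu_{ye}\in S_y$. It is a *mean-shift* environment if also $\sigma_e=1$. When all $S_y$ coincide, Gaussian environments give the multi-class model of Wang et al. (2023), scaled so that $\sigma_c=1$. We call that case the *shared model*.

Our guarantees hold in all test environments, and our lower bounds use only mean-shift environments. Until Section 4.4 we take $R=I$ and treat the instance as known.

### 3.2 Pairwise Scores and Margins

Let $A_y=\mu_y+S_y$ and $\Delta_{ij}=\operatorname{dist}(A_i,A_j)$. An instance has *margin* $\Delta>0$ if $\Delta_{ij}\ge\Delta$ for all $i\ne j$.

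The projection of $\mu_i-\mu_j$ onto $(S_i+S_j)^\perp$ has length $\Delta_{ij}$. Let $u_{ij}$ be its unit direction, and define the *pairwise score*

$$\ell_{ij}(x)=\Big\langle u_{ij},\,x-\frac{\mu_i+\mu_j}{2}\Big\rangle=-\ell_{ji}(x).$$

If the true class is $y$, then in every environment

$$\ell_{yj}(x)=\Delta_{yj}/2+\langle u_{yj},g\rangle\qquad(j\ne y). \tag{2}$$

Scores that do not involve $y$ may depend on $\xi$.

### 3.3 Invariant Predictors and Worst-Group Accuracy

Predictors and featurizers are measurable and may be randomized. The *worst-group accuracy* of a predictor $f$ is

$$\operatorname{WGA}(f)=\inf_{y,e}\ \Pr_e\big(f(x)=y\mid y\big).$$

A featurizer $\phi$ is *invariant* if, for each $y$, the law of $\phi(x)$ given $y$ does not depend on $e$. Any predictor built on an invariant featurizer is itself invariant, meaning that its confusion matrix does not depend on $e$.

Invariant risk minimization aims instead at an environment-independent posterior $\Pr_e(y\mid\phi(x))$. Over mean-shift environments, this implies our definition. The class-conditional laws of $\phi(x)$ are mutually absolutely continuous, and the posterior determines their density ratios. Shifting only class $y$ leaves the other laws fixed, so it also leaves the law of class $y$ fixed.

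We study

$$\operatorname{Acc}(k,\Delta)=\inf_{\text{instances with margin }\Delta}\ \sup_f\ \operatorname{WGA}(f).$$

The quantity $\operatorname{Acc}^{\rm inv}(k,\Delta)$ is defined in the same way, with $f$ restricted to invariant predictors.

## 4 Limits of Invariant-Feature Subspace Recovery

### 4.1 Subspace Recovery

With enough environments, the directions pooled by ISR-Multiclass span $S_1+\dots+S_k$. This can be the whole space even when each feature is invariant for all classes but one.

A *linear classifier* outputs $\arg\max_j(w_j^\top x+b_j)$, with a tie-breaking rule that depends only on the set of maximizers. ISR-Multiclass returns such a classifier however many directions it removes. The proof of the next theorem is in Appendix A.1.

**Theorem 1 (Linear Methods).** *For every $k\ge3$ and $\Delta>0$, there is an instance with $d=k$, $S_y=\operatorname{span}(\mathbf e_y)$ and margin $\Delta$ on which every invariant linear featurizer is zero and every linear classifier has $\operatorname{WGA}\le1/k$.*

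### 4.2 Invariant Predictors

Nonlinear invariant predictors can be accurate even on that instance.

**Construction.** Let $C_y$ be the region where class $y$ wins all its comparisons. By (2), the probability of $C_y$ under class $y$ is invariant, but its probability under other classes need not be. We equalize the errors of class $y$ by occasionally relabeling points of $C_y$, at a rate that depends on $Q_yx$. This slightly disturbs the other classes, and a fixed-point argument makes all the corrections consistent.

**Obstruction.** Suppose a feature is spurious for $m$ classes and identifies the other $k-m$. An environment can move the first $m$ classes next to any one of the others. An invariant predictor must then make, in every environment, the mistakes that each of these placements forces.

The proof is in Appendix A.2.

**Theorem 2 (Invariant Predictors).** *Let $\beta=\Phi(-\Delta/2)$.*

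*(a) Every instance with margin $\Delta$ has an invariant predictor with $\operatorname{WGA}\ge1-2(k-1)\beta$.*

*(b) For every $1\le m<k$, there is an instance with margin $\Delta$ and $d_s=1$ on which every invariant predictor has class-averaged accuracy at most*
$$\frac mk+\Big(1-\frac mk\Big)(1-\beta)^m.$$

*Consequently,*
$$\tfrac17\min\{1,(k-1)\beta\}\ \le\ 1-\operatorname{Acc}^{\rm inv}(k,\Delta)\ \le\ 2(k-1)\beta,$$
*and $\operatorname{Acc}^{\rm inv}(k,\Delta)\to0$ whenever $k\beta\to\infty$.*

One-versus-one voting meets the same barrier. On the instance in (b), every rule that outputs $y$ on $C_y$ has $\operatorname{WGA}\le(1-\beta)^m$. A better rule must therefore sometimes reject a class that wins all its comparisons.

### 4.3 ISR-Tournament

Our algorithm imitates a *reference problem* with no spurious features, in which class $i$ has distribution $\mathcal N(p_i,I_k)$ for points $p_i\in\mathbb R^k$. Write $D_{ij}=\|p_i-p_j\|$ and $D=\max_{i,j}D_{ij}$. Call $\alpha\in[0,1]^k$ *achievable* if some classifier for the reference problem has accuracy at least $\alpha_i$ on each class $i$.

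Given $\varepsilon\in(0,1)$, set

$$r=\frac4\varepsilon,\qquad \eta=\frac{\varepsilon}{4\ln k},\qquad K_0=\max\Big\{D,\frac{2k^2}{\varepsilon}\Big\},\qquad \Lambda=\max\Big\{k,D,\frac1\varepsilon\Big\}.$$

The algorithm runs for $N=\lceil\Lambda^{C_0}\rceil$ rounds, where $C_0$ is a large absolute constant. Let $\delta=1/N$.

> **Algorithm 1: ISR-Tournament**
>
> **Input:** a test point $x$, scores $\ell_{ij}$, reference points $p_i$, an achievable $\alpha$, and $\varepsilon$.
>
> **I.** Split the scores into increments $s_n(i,j)$ by (3). Set $v_0=\alpha$.
>
> **for** $n=0,\dots,N-1$ **do**
>
> &emsp;**II.** Solve $b(n\delta,\theta)+\eta\theta=v_n$ for $\theta$, and compute $c_{ij}=c_{ij}(n\delta,\theta)$ from (4).
>
> &emsp;**III.** Update $v_n$ to $v_{n+1}$ by (5).
>
> **IV.** Solve $b(1,\theta)+\eta\theta=v_N$. Output a label drawn from $\operatorname{softmax}(r\theta)$.

**I. Split the Scores into Rounds.** Independently draw $K\sim\operatorname{Unif}[K_0,2K_0]$ and $\zeta_0,\dots,\zeta_{N-1}\sim\mathcal N(0,I_d)$. Put $\tilde\zeta_n=\zeta_n-\frac1N\sum_l\zeta_l$ and

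$$s_n(i,j)=\begin{cases}\delta\,\ell_{ij}(x)+\sqrt\delta\,\langle u_{ij},\tilde\zeta_n\rangle,&|\ell_{ij}(x)|\le K,\\ \delta K\operatorname{sign}\ell_{ij}(x),&\text{otherwise.}\end{cases} \tag{3}$$

This turns each comparison into many weak ones. The cutoff handles arbitrarily large spurious shifts.

**II. Weigh the Comparisons.** For $t\in[0,1]$, $\theta\in\mathbb R^k$ and $G\sim\mathcal N(0,I_k)$, let

$$Z^{(i)}_j=\theta_j+\sqrt{1-t}\,\langle p_j-p_i,G\rangle-\tfrac{1-t}{2}D_{ij}^2,\qquad q^{(i)}=\operatorname{softmax}(rZ^{(i)}).$$

Define

$$b_i(t,\theta)=\mathbb E\big[(q^{(i)}_i)^{1-1/r}\big],\qquad c_{ij}(t,\theta)=(r-1)\,\mathbb E\big[(q^{(i)}_i)^{1-1/r}q^{(i)}_j\big]\quad(j\ne i). \tag{4}$$

The number $b_i$ is a smoothed accuracy of the reference Bayes rule on class $i$, with log-prior $\theta$ and a fraction $1-t$ of the signal remaining. The weight $c_{ij}$ measures how much class $j$ threatens that accuracy.

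**III. Update the Promised Accuracies.** The coordinate $v_{n,i}$ is the accuracy currently promised to class $i$. We set

$$v_{n+1,i}=v_{n,i}+\sum_{j\ne i}c_{ij}D_{ij}\Big(s_n(i,j)-\frac{\delta D_{ij}}2\Big). \tag{5}$$

The environment can influence the weights. However, the promise to the true class changes only through scores of the form (2), so it does not decrease in expectation.

**IV. Output a Label.** Because the scores are antisymmetric, the update is the divergence of a flow on the complete graph of classes. Thomson's principle then shows that the promises remain jointly feasible, up to a small error. The last step pays them out as probabilities.

The proof of the guarantee is in Appendix A.3.

**Theorem 3 (ISR-Tournament).** *Suppose $\Delta_{ij}\ge D_{ij}>0$ for all $i\ne j$, and let $\alpha$ be achievable. For every class $y$ and every environment, Algorithm 1 classifies a sample of class $y$ correctly with probability at least $\alpha_y-\varepsilon$. It can be implemented with $\operatorname{poly}(d,k,D,1/\varepsilon)$ arithmetic operations, elementary function evaluations and random draws.*

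Take the regular simplex $p_i=(\Delta/\sqrt2)\mathbf e_i$. Choosing the largest coordinate has the same accuracy on each class, namely

$$\operatorname{Sim}_k(\Delta)=\mathbb E_{G\sim\mathcal N(0,1)}\,\Phi\big(G+\Delta/\sqrt2\big)^{k-1}.$$

The next two corollaries are proved in Appendix A.4.

**Corollary 4 (Exact Value and the Price of Invariance).** *For all $k\ge2$ and $\Delta>0$,*
$$\operatorname{Acc}(k,\Delta)=\operatorname{Sim}_k(\Delta),$$
*and the infimum over instances is attained in the shared model. If $\Delta^2=c\ln k$ and $k\to\infty$, then*
$$\operatorname{Acc}\to\begin{cases}0,&c<4,\\1,&c>4,\end{cases}\qquad\qquad \operatorname{Acc}^{\rm inv}\to\begin{cases}0,&c<8,\\1,&c>8.\end{cases}$$

**Corollary 5 (Convex Hypotheses).** *Let $A_1,\dots,A_k\subseteq\mathbb R^d$ be nonempty convex sets at pairwise distances at least $\Delta>0$. Given $x\sim\mathcal N(a,I_d)$ with $a\in\bigcup_yA_y$, the minimax probability of misidentifying the set containing $a$ is at most $1-\operatorname{Sim}_k(\Delta)$. Equality holds for the vertices of a regular simplex with edge length $\Delta$.*

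### 4.4 Environment Complexity

We now let $R$ and the instance be unknown. As in Wang et al. (2023), the learner sees the exact class-conditional distributions of $E$ Gaussian training environments. The proof is in Appendix A.5.

**Theorem 6 (Environment Complexity).**

*(a) Consider an instance with positive margin. Suppose that two training environments have different variances, or that for each $y$ the means $\{\mu_{ye}\}_{e\in[E]}$ affinely span $S_y$. Then the learner can compute a linear change of coordinates after which (1) holds with $R=I$, known $(\mu_y,S_y)$ and unchanged margins. Hence the guarantees of Theorems 2(a) and 3 are attainable.*

*(b) Fix $k\ge2$, $d_s\ge1$, $\Delta>0$ and $\varepsilon>0$. For every learner that uses $E\le d_s$ environments, there are an instance with margin $\Delta$ and $\dim S_y=d_s$, and mean-shift training environments, on which its predictor has $\operatorname{WGA}\le1/k+\varepsilon$. The spurious means of each class can be taken affinely independent.*

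The spanning condition in (a) holds for generic means once $E\ge d_s+1$, so the two parts match.

## 5 Conclusion

When spurious features depend on the class, the worst-case accuracy of the shared model remains attainable. Subspace recovery can fail completely, and invariant representations need twice the signal-to-noise ratio in the worst case. ISR-Tournament attains the optimal value by allowing its pattern of mistakes to vary across environments.

Our optimality statements are worst-case over instances with a given margin, and individual instances can be easier. The results assume Gaussian invariant noise and population-level training data. We have not optimized the running time or evaluated the algorithm empirically.

## Appendix A. Proof

### A.1 Proof of Theorem 1

Take $A_y=y\Delta\mathbf 1+\operatorname{span}(\mathbf e_y)$, where $\mathbf 1$ is the all-ones vector in $\mathbb R^k$. Then $\Delta_{ij}=\sqrt{k-2}\,|i-j|\Delta\ge\Delta$.

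If $x\mapsto Wx$ is invariant, its mean under class $y$ is unchanged by shifts along $\mathbf e_y$. Hence $W\mathbf e_y=0$ for every $y$, and $W=0$.

Now consider a linear classifier. If all $w_j$ are equal, its output does not depend on $x$, so some class has accuracy at most $1/k$. Otherwise the $w_j$ disagree in some coordinate $y$, and $\langle w_j-w_y,\mathbf e_y\rangle\ne0$ for some $j$. Send the spurious mean of class $y$ to infinity in the direction that favors $j$. The accuracy on class $y$ tends to zero. ∎

### A.2 Proof of Theorem 2

**Part (a).** Let $\kappa=(k-1)\beta$. If $1-2\kappa<\beta$, then $\beta>1/(2k-1)$ and $1-2\kappa<1/(2k-1)$, so uniform guessing suffices. Assume therefore that $1-2\kappa\ge\beta$. In particular, $\kappa<1/2$.

Let $M$ be the $k\times k$ matrix with diagonal entries $1-2\kappa$ and all other entries $\beta$. Its row and column sums equal $1-\kappa$.

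Write $\Pr_{y,\xi}$ and $\mathbb E_{y,\xi}$ for class $y$ with a fixed spurious value $\xi\in S_y$. The sets
$$C_y=\{x:\ell_{yj}(x)>0\text{ for all }j\ne y\}$$
are disjoint. By (2), $\rho_y=\Pr_{y,\xi}(C_y)$ does not depend on $\xi$ and is at least $1-\kappa$. Also, $\Pr_{y,\xi}(C_l)\le\beta$ for $l\ne y$.

For a tuple $h=(h_1,\dots,h_k)$ of bounded Borel functions $h_l:S_l\to\mathbb R$, define
$$(Th)_y(\xi)=\sum_{l\ne y}\rho_l^{-1}\,\mathbb E_{y,\xi}\big[\mathbf 1_{C_l}(x)\,h_l(Q_lx)\big].$$
In the supremum norm, $\|T\|\le\kappa/(1-\kappa)<1$.

Fix $j$, and consider the closed set of tuples with $0\le h_l\le M_{lj}$ for all $l$. On this set,
$$0\le(Th)_y\le\frac{\beta}{1-\kappa}\sum_lM_{lj}=\beta\le M_{yj}.$$
Thus $h\mapsto(M_{yj}-(Th)_y)_y$ is a contraction of the set into itself. Let $h^j$ be its fixed point, and put
$$F_j(x)=\sum_l\rho_l^{-1}\mathbf 1_{C_l}(x)\,h^j_l(Q_lx).$$

Under $\Pr_{y,\xi}$ we have $Q_yx=\xi$, so
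$$\mathbb E_{y,\xi}F_j=h^j_y(\xi)+(Th^j)_y(\xi)=M_{yj}.$$
The $F_j$ are nonnegative. Their sum is at most $(1-\kappa)/\rho_l\le1$ on $C_l$, and it is zero outside $\bigcup_lC_l$.

Predict $j$ with probability $F_j(x)+\frac1k\big(1-\sum_iF_i(x)\big)$. The confusion matrix has entries $M_{yj}+\kappa/k$ for every $\xi$, and hence in every environment. This proves (a).

**Part (b).** Work in $\mathbb R^{m+1}$ with coordinates $0,\dots,m$. Set
$$S_y=\operatorname{span}(\mathbf e_0),\ \ \mu_y=\Delta\mathbf e_y\quad(y\le m),\qquad\qquad S_j=\{0\},\ \ \mu_j=j\Delta\mathbf e_0\quad(j>m).$$
All margins are at least $\Delta$.

Let an invariant predictor output $j$ with probability $f_j(x)$, and let $M$ now denote its confusion matrix. Fix $j>m$, and write $\mathbb E_j$ for expectation under $\mathcal N(\mu_j,I)$.

Consider the mean-shift environment in which every class $y\le m$ has spurious mean $\mu_j$. There, class $y$ has density $\exp(\Delta x_y-\Delta^2/2)$ with respect to class $j$. The event $B=\{\max_{1\le y\le m}x_y>\Delta/2\}$ has probability $1-(1-\beta)^m$ under class $j$. Therefore
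$$\sum_{y\le m}M_{yj}=\mathbb E_j\Big[f_j\sum_{y\le m}e^{\Delta x_y-\Delta^2/2}\Big]\ge\mathbb E_j[f_j\mathbf 1_B]\ge M_{jj}-(1-\beta)^m.$$

By invariance, the same matrix $M$ appears for every $j$. Summing over $j>m$ gives
$$\operatorname{tr}M\le(k-m)(1-\beta)^m+\sum_{y\le m}\Big(M_{yy}+\sum_{j>m}M_{yj}\Big)\le(k-m)(1-\beta)^m+m.$$
Dividing by $k$ proves (b).

**Consequences.** For $m=\lfloor k/2\rfloor$, the error is at least
$$\tfrac12(1-e^{-m\beta})\ge\tfrac14(1-e^{-1})\min\{1,(k-1)\beta\}\ge\tfrac17\min\{1,(k-1)\beta\}.$$
If $k\beta\to\infty$, take $m=\lceil\sqrt{k/\beta}\,\rceil$. Then $m/k\to0$ and $m\beta\to\infty$, so the bound in (b) tends to zero.

For the remark on voting, note that $\ell_{yj}=x_y-\Delta/2$ and $\ell_{yy'}=(x_y-x_{y'})/\sqrt2$ for $y,y'\le m<j$. Almost everywhere on $B$, some class $y\le m$ thus wins all its comparisons. A rule that outputs this class has accuracy at most $(1-\beta)^m$ on each class $j>m$. ∎

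### A.3 Proof of Theorem 3

We use only the following facts. The $\ell_{ij}=-\ell_{ji}$ are affine functions with unit gradients $u_{ij}$, and

$$x=x_0+Pg,\qquad Pu_{yj}=u_{yj},\qquad \ell_{yj}(x_0)\ge D_{yj}/2\quad(j\ne y). \tag{6}$$

Here $x_0$ is fixed, $P$ is an orthogonal projection and $g\sim\mathcal N(0,I_d)$. In model (1), condition on $\xi$ and take $x_0=\mu_y+\xi$ and $P=P_y$.

We write $U\lesssim V$ if $U\le\Lambda^CV$ for an absolute constant $C$. These constants never depend on $N$, and $C_0$ is chosen last. Matrices carry the operator norm induced by $\|\cdot\|_\infty$.

#### The potential

Differentiating (4) shows that the Jacobian $J=\partial b/\partial\theta$ is

$$(Ja)_i=\sum_{j\ne i}c_{ij}(a_i-a_j),\qquad\text{where } c_{ij}\ge0,\quad\sum_{j\ne i}c_{ij}\le r-1. \tag{7}$$

**Lemma 7 (Regularity).** *For all $t\in[0,1]$ and $v\in\mathbb R^k$, the equation $b(t,\theta)+\eta\theta=v$ has a unique solution $\theta(t,v)$, which is continuously differentiable for $t<1$. We have $\|(J+\eta I)^{-1}\|\le1/\eta$. Evaluated at this solution, each of $\theta$, $\operatorname{softmax}(\theta)$, $(c_{ij})$ and $(J+\eta I)^{-1}$ has Lipschitz constant $\lesssim1$ with respect to the metric $\|v-v'\|_\infty+|t-t'|^{1/2}$.*

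*Proof.* Consider the map

$$\theta\mapsto\theta+\tfrac1r\big(v-b(t,\theta)-\eta\theta\big). \tag{8}$$

By (7) and $\eta\le1$, its Jacobian $I-(J+\eta I)/r$ has nonnegative entries and row sums $1-\eta/r$. The map is therefore a contraction in $\|\cdot\|_\infty$, which gives existence and uniqueness. The Neumann series gives the bound on the inverse. The implicit function theorem gives differentiability.

Couple $(t,\theta)$ and $(t',\theta')$ through the same $G$. Then
$$\mathbb E\|Z^{(i)}-Z'^{(i)}\|_\infty\le\omega:=\|\theta-\theta'\|_\infty+(kD+D^2)|t-t'|^{1/2}.$$
The derivative of $\ln\operatorname{softmax}(rZ)_j$ in a direction $a$ is at most $2r\|a\|_\infty$ in absolute value. Hence
$$|b_i-b_i'|\le2r\omega,\qquad\sum_{j\ne i}|c_{ij}-c'_{ij}|\le4r^2\omega.$$

Comparing the fixed points of two contractions of the form (8) now gives
$$\|\theta(t,v)-\theta(t',v')\|_\infty\le\eta^{-1}\Big(\|v-v'\|_\infty+2r(kD+D^2)|t-t'|^{1/2}\Big).$$
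The remaining claims follow by composition and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. ∎

At $\theta=\theta(t,v)$, define

$$\Psi(t,v)=\eta\ln\sum_ie^{\theta_i},\qquad\pi=\operatorname{softmax}(\theta),\qquad w_{ij}=\pi_ic_{ij},\qquad\mathcal E=\sum_{i<j}w_{ij}D_{ij}^2.$$

Below, $\nabla$ denotes differentiation in $v$.

**Lemma 8 (Properties of the Potential).**

*(i) The weights satisfy $w_{ij}=w_{ji}$. For $t<1$, we have $\nabla\Psi=\pi$ and $\partial_t\Psi=\mathcal E/2$.*

*(ii) Let $t<1$, let $X_{ij}=-X_{ji}$, and put $h_i=\sum_{j\ne i}c_{ij}X_{ij}$. Then*
$$\langle\pi,h\rangle=0,\qquad\nabla^2\Psi[h,h]\le\sum_{i<j}w_{ij}X_{ij}^2.$$

*(iii) If $\alpha$ is achievable, then $\Psi(0,\alpha)\le\eta\ln k$.*

*(iv) For every $v$ and $i$, we have $\operatorname{softmax}(r\theta(1,v))_i\ge v_i-\Psi(1,v)-1/r$.*

*Proof.* (i) Set
$$Z_j=\theta_j+\sqrt{1-t}\,\langle p_j,G\rangle-\tfrac{1-t}2\|p_j\|^2,\qquad F=\Big(\sum_je^{rZ_j}\Big)^{1/r},\qquad q=\operatorname{softmax}(rZ).$$
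Weighting the law of $G$ by $e^{Z_i-\theta_i}$ shifts its mean to $\sqrt{1-t}\,p_i$. After this shift, $Z$ equals $Z^{(i)}$ up to a multiple of $\mathbf 1$. Since $e^{Z_i}=Fq_i^{1/r}$, we obtain

$$e^{\theta_i}b_i=\mathbb E[Fq_i],\qquad e^{\theta_i}c_{ij}=(r-1)\,\mathbb E[Fq_iq_j]. \tag{9}$$

Thus $w$ is symmetric. With (7), this gives $\pi^\top J=0$, and so $\eta\pi^\top(J+\eta I)^{-1}=\pi^\top$. Implicit differentiation then yields
$$\nabla\Psi=\pi,\qquad\partial_t\Psi=-\langle\pi,\partial_tb\rangle.$$

By (9), $\sum_ie^{\theta_i}b_i=\mathbb EF$. As a function of $Z$,
$$\partial_iF=Fq_i,\qquad\partial_i\partial_jF=F\big(rq_i\mathbf 1_{i=j}-(r-1)q_iq_j\big).$$
With $\theta$ fixed, Gaussian integration by parts gives
$$\begin{aligned}-\partial_t\mathbb EF&=\tfrac12\mathbb E\Big[\sum_{i,j}\langle p_i,p_j\rangle\partial_i\partial_jF-\sum_i\|p_i\|^2\partial_iF\Big]\\&=\tfrac{r-1}2\,\mathbb E\Big[F\sum_{i<j}q_iq_jD_{ij}^2\Big]=\tfrac12\sum_{i<j}e^{\theta_i}c_{ij}D_{ij}^2.\end{aligned}$$
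Dividing by $\sum_ie^{\theta_i}$ gives $\partial_t\Psi=\mathcal E/2$.

(ii) Symmetry of $w$ and antisymmetry of $X$ give $\langle\pi,h\rangle=0$. For arbitrary vectors $h$ and $h'$, differentiating $\nabla\Psi=\pi$ gives

$$\nabla^2\Psi[h,h']=\sum_i\pi_i\big(a_i-\langle\pi,a\rangle\big)h_i',\qquad a=(J+\eta I)^{-1}h. \tag{10}$$

For the given $h$, we therefore have $H:=\nabla^2\Psi[h,h]=\sum_i\pi_ia_ih_i$. Substituting the definition of $h$ gives
$$H=\sum_{i<j}w_{ij}X_{ij}(a_i-a_j).$$
Substituting $h=(J+\eta I)a$ instead gives
$$H=\sum_{i<j}w_{ij}(a_i-a_j)^2+\eta\sum_i\pi_ia_i^2.$$
By Cauchy–Schwarz, $H^2\le H\sum_{i<j}w_{ij}X_{ij}^2$. Since $H\ge0$, the claim follows.

(iii) We have
$$\Psi=\eta\langle\pi,\theta\rangle-\eta\sum_i\pi_i\ln\pi_i\le\langle\pi,v-b\rangle+\eta\ln k.$$
At $t=0$, the variable $L_i=e^{Z_i-\theta_i}$ is the density of $\mathcal N(p_i,I)$ with respect to $\mathcal N(0,I)$. By (9) and $F\ge\max_ie^{Z_i}$,
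$$\langle\pi,b\rangle\ge\mathbb E\max_i\pi_iL_i.$$
The right side is the Bayes accuracy of the reference problem under the prior $\pi$. It is therefore at least $\langle\pi,\alpha\rangle$.

(iv) At $t=1$, we have $b_i=q_i^{1-1/r}$ with $q=\operatorname{softmax}(r\theta)$. The weighted AM–GM inequality gives $b_i\le q_i+1/r$. Since $\eta\theta_i\le\Psi$,
$$v_i=b_i+\eta\theta_i\le q_i+1/r+\Psi.\qquad∎$$

#### Analysis of the algorithm

We first assume that steps II and IV are computed exactly.

**Step 1: Fix the cutoff decisions.** Define an *ideal run* in which the case distinction and the sign in (3) are evaluated at $x_0$ instead of $x$. Call a pair *active* if $|\ell_{ij}(x_0)|\le K$. Active pairs still use $\ell_{ij}(x)$ in the first line of (3).

The actual and ideal runs can differ on a pair only if $K$ or $-K$ lies between $\ell_{ij}(x)$ and $\ell_{ij}(x_0)$. This has probability at most $\mathbb E|\langle u_{ij},Pg\rangle|/K_0\le1/K_0$. The two runs thus agree except with probability at most $\binom k2/K_0\le\varepsilon/4$.

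In Steps 2 and 3 we analyze the ideal run, conditionally on $K$.

**Step 2: The promise to the true class does not decrease in expectation.** Put $\gamma_n=\tilde\zeta_n+\sqrt\delta\,g$. Since $\operatorname{Cov}(\tilde\zeta_n,\tilde\zeta_l)=(\mathbf 1_{n=l}-\delta)I$, the $\gamma_n$ are independent standard Gaussian vectors. Moreover, $g=\sqrt\delta\sum_n\gamma_n$. For an active pair,

$$s_n(i,j)=\delta\,\ell_{ij}(x_0)+\sqrt\delta\,\langle u_{ij},\gamma_n\rangle-\delta\,\langle u_{ij},(I-P)g\rangle. \tag{11}$$

Let $\mathcal G_n$ be generated by $(I-P)\gamma_l$ for all $l$, together with $P\gamma_l$ for $l<n$. By (11), $v_n$ and the weights in round $n$ are $\mathcal G_n$-measurable. The vector $P\gamma_n$ is independent of $\mathcal G_n$.

By (6), whether or not the pair $(y,j)$ is active,
$$\mathbb E[s_n(y,j)\mid\mathcal G_n]=\delta\min\{\ell_{yj}(x_0),K\}\ge\delta D_{yj}/2.$$
The coefficients in (5) are bounded and nonnegative. Hence

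$$\mathbb E\,v_{N,y}\ge\alpha_y. \tag{12}$$

**Step 3: The potential barely increases.** Write $\Psi_n=\Psi(n\delta,v_n)$ and $v_{n+1}-v_n=h-\delta\lambda$, where
$$h_i=\sum_{j\ne i}c_{ij}D_{ij}s_n(i,j),\qquad\lambda_i=\tfrac12\sum_{j\ne i}c_{ij}D_{ij}^2.$$
Then $\langle\pi,h\rangle=0$ and $\langle\pi,\lambda\rangle=\mathcal E$. With $s_n^*=\max_{i\ne j}|s_n(i,j)|$, we also have $\|h\|_\infty\lesssim s_n^*$ and $\|\lambda\|_\infty\lesssim1$.

By Lemma 7, Lemma 8(i) and (10), both $\partial_t\Psi$ and $\nabla^2\Psi$ have size $\lesssim1$ and Lipschitz constant $\lesssim1$ in the metric of Lemma 7. Apply Taylor's theorem in $v$ at time $n\delta<1$, and then the mean value theorem in $t$. The latter needs only continuity at $t=1$. This gives
$$\Psi_{n+1}-\Psi_n=\tfrac\delta2\mathcal E-\delta\mathcal E+\tfrac12\nabla^2\Psi[h,h]+\mathrm{Rem}_n,\qquad|\mathrm{Rem}_n|\lesssim(\sqrt\delta+s_n^*)^3.$$
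The remainder includes the Hessian terms containing $\delta\lambda$. Lemma 8(ii), with $X_{ij}=D_{ij}s_n(i,j)$, now yields

$$\Psi_{n+1}-\Psi_n\le\tfrac12\sum_{i<j}w_{ij}D_{ij}^2\big(s_n(i,j)^2-\delta\big)+\mathrm{Rem}_n. \tag{13}$$

Each $s_n(i,j)$ is constant or Gaussian, with mean at most $2K_0\delta$ in absolute value and variance at most $2\delta$. Thus $\mathbb E|\mathrm{Rem}_n|\lesssim\delta^{3/2}$.

To bound the sum in (13), let $\mathcal F_n$ be generated by $g,\tilde\zeta_0,\dots,\tilde\zeta_{n-1}$. The weights in round $n$ are $\mathcal F_n$-measurable. The $\tilde\zeta_l$ are exchangeable, jointly Gaussian, independent of $g$, and sum to zero. Given $\mathcal F_n$, the vector $\tilde\zeta_n$ therefore has covariance at most $I$ and mean
$$\chi_n=-\frac1{N-n}\sum_{l<n}\tilde\zeta_l,\qquad\text{where}\quad\mathbb E\langle u_{ij},\chi_n\rangle^2=\frac{n(1-n/N)}{(N-n)^2}\le\frac1{N-n}.$$

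For an active pair, it follows that
$$\mathbb E[s_n(i,j)^2\mid\mathcal F_n]-\delta\le2\delta^2\ell_{ij}(x)^2+2\delta\langle u_{ij},\chi_n\rangle^2,$$
and $\mathbb E\,\ell_{ij}(x)^2\le K^2+1$. For an inactive pair, $s_n(i,j)^2=\delta^2K^2$. Since $0\le w_{ij}\le r$, inequality (13) gives
$$\mathbb E[\Psi_{n+1}-\Psi_n]\lesssim\delta^{3/2}+\frac{\delta}{N-n}.$$

Summing over $n$ yields $\mathbb E\Psi_N-\Psi_0\lesssim\sqrt\delta$. By Lemma 8(iii), $\Psi_0\le\varepsilon/4$. For sufficiently large $C_0$, we conclude that

$$\mathbb E\Psi_N\le\varepsilon/4+\varepsilon/8. \tag{14}$$

**Step 4: Accuracy.** By Lemma 8(iv), (12) and (14), the ideal run outputs $y$ with probability at least $\alpha_y-5\varepsilon/8$. By Step 1, the actual run does so with probability at least $\alpha_y-7\varepsilon/8$.

**Step 5: Computation.** Start iteration (8) at $v/\eta$. This point is within $1/\eta$ of the solution because $b\in[0,1]^k$. In each iteration, estimate $b$ by averaging fresh samples of the bounded variables in (4).

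If each estimate has expected error at most $\epsilon'$ in $\|\cdot\|_\infty$, then after $l$ iterations the expected error in $\theta$ is at most
$$\eta^{-1}\big((1-\eta/r)^l+\epsilon'\big).$$
A further sample average estimates the weights. With polynomially many operations, uniformly in $(t,v)$, we thus obtain $\hat\theta$ and $\hat c_{ij}\in[0,r]$ satisfying
$$\mathbb E\|\hat\theta-\theta\|_\infty\le\delta,\qquad\mathbb E\max_i\sum_{j\ne i}|\hat c_{ij}-c_{ij}|\le\delta.$$

Run the algorithm with these estimates. The new random draws are independent of $g$, $K$ and the $\zeta_n$, and we add them to both filtrations. Steps 1 and 2 are unchanged, since Step 2 needs only bounded, nonnegative, predictable coefficients.

Because $\nabla\Psi=\pi$, the potential is $1$-Lipschitz in $\|\cdot\|_\infty$. Each round in Step 3 therefore gains an expected error of at most $\delta\,\mathbb E[Ds_n^*+\delta D^2]\lesssim\delta^{3/2}$. The final output probability changes by at most $2r\delta$ in expectation. The total additional loss is $\lesssim\sqrt\delta$, which is below $\varepsilon/8$ for sufficiently large $C_0$. ∎

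### A.4 Proof of Corollaries 4 and 5

Theorem 3 with the simplex reference gives $\operatorname{Acc}(k,\Delta)\ge\operatorname{Sim}_k(\Delta)$.

For the converse, take the shared model with invariant means $(\Delta/\sqrt2)\mathbf e_y$. Use a mean-shift environment in which all classes have the same spurious mean. Choosing the largest invariant coordinate then maximizes the class-averaged accuracy, and it achieves $\operatorname{Sim}_k(\Delta)$. No predictor has a larger worst-group accuracy.

For independent standard normal variables $G_1,\dots,G_k$,
$$\operatorname{Sim}_k(\Delta)=\Pr\Big(G_1+\Delta/\sqrt2>\max_{j\ge2}G_j\Big).$$
The maximum divided by $\sqrt{2\ln k}$ tends to one in probability, which gives the transition at $c=4$. Since $k\Phi(-\Delta/2)=k^{1-c/8+o(1)}$, Theorem 2 gives the transition at $c=8$. This proves Corollary 4.

For Corollary 5, fix $i<j$. Let $u_{ij}$ be the unit direction of the minimum-norm point in the closure of the convex set $A_i-A_j$. Then $\langle u_{ij},a-a'\rangle\ge\Delta$ for all $a\in A_i$ and $a'\in A_j$. A suitable offset gives an affine function $\ell_{ij}$ with gradient $u_{ij}$ that is at least $\Delta/2$ on $A_i$ and at most $-\Delta/2$ on $A_j$. Put $\ell_{ji}=-\ell_{ij}$.

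For every $a\in A_y$, condition (6) holds with $x_0=a$, $P=I$ and the simplex reference. Appendix A.3 therefore gives the bound on letting $\varepsilon\to0$. Equality for the simplex follows from the converse above. ∎

### A.5 Proof of Theorem 6

**Part (a).** The observed class means and covariances are
$$\bar x_{ye}=R(\mu_y+\mu_{ye}),\qquad\Sigma_{ye}=R(P_y+\sigma_e^2Q_y)R^\top.$$
Let $B_y=RS_y$. Under the first hypothesis, $B_y$ is the column space of $\Sigma_{ye}-\Sigma_{ye'}$. Under the second, it is the span of the differences $\bar x_{ye}-\bar x_{y1}$. In either case the learner knows $B_y$.

Let the columns of $W_y$ be a basis of $B_y^\perp$. The columns of $R^\top W_y$ form a basis of $S_y^\perp$, so $\Sigma_{y1}W_y=RR^\top W_y$. The learner chooses any positive definite $C$ with
$$CW_y=\Sigma_{y1}W_y\qquad\text{for all }y.$$
This semidefinite feasibility problem has the solution $RR^\top$. Every solution satisfies
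$$RP_yR^\top=RR^\top W_y(W_y^\top RR^\top W_y)^{-1}W_y^\top RR^\top=CW_y(W_y^\top CW_y)^{-1}W_y^\top C.$$

Hence the covariance of $C^{-1/2}RP_yg$ is the orthogonal projection onto the column space of $C^{1/2}W_y$, which equals $(C^{-1/2}B_y)^\perp$. It follows that $C^{-1/2}x$ obeys (1) with $R=I$ and the known affine subspaces $C^{-1/2}(\bar x_{y1}+B_y)$. Any component of the mean along $C^{-1/2}B_y$ is absorbed into $\xi$.

The new margin between classes $i$ and $j$ is
$$\max\big\{\langle w,\bar x_{i1}-\bar x_{j1}\rangle:\ w\perp B_i+B_j,\ w^\top Cw\le1\big\}.$$
For such $w$, we have $w^\top Cw=w^\top RR^\top w$. The maximum therefore equals $\Delta_{ij}$.

**Part (b).** It suffices to treat $E=d_s$, since a learner can ignore environments. Let $d=2d_s+1$ and $R=I$. Choose points $a_{ye}\in\mathbb R^d$, for $y\in[k]$ and $e\in[d_s]$, such that any $2d_s$ of them are affinely independent. Put $U_y=\operatorname{span}\{a_{ye}-a_{y1}:e\in[d_s]\}$.

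Draw independent vectors $\omega_y\sim\mathcal N(0,I_d)$. For $L>0$, set
$$S_y=U_y+\operatorname{span}(\omega_y),\qquad A_y=La_{y1}+S_y.$$

For $i\ne j$, the space $U_i+U_j+\operatorname{span}(a_{i1}-a_{j1})$ has dimension $2d_s-1$. Almost surely, $\omega_i$ and $\omega_j$ are linearly independent modulo this space. Thus $\dim S_y=d_s$, and all margins are positive and proportional to $L$. Given $\epsilon'\in(0,1)$, fix $L$ so large that the instance has margin $\Delta$ with probability at least $1-\epsilon'$.

In training environment $e$, let class $y$ have distribution $\mathcal N(La_{ye},I)$. These are mean-shift environments with affinely independent spurious means in each class. Their distributions do not depend on the $\omega_y$, so neither does the learned predictor.

Test on the mean-shift environment with class means $La_{y1}+\tau\omega_y$. Averaged over $\omega_y$, class $y$ has distribution $\mathcal N(La_{y1},(1+\tau^2)I)$. The total variation distances between these distributions tend to zero as $\tau\to\infty$. For large $\tau$, the expected class-averaged accuracy is therefore at most $1/k+\epsilon'$.

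Some instance with margin $\Delta$ thus has class-averaged accuracy at most $(1/k+\epsilon')/(1-\epsilon')$ in this environment. Taking $\epsilon'$ small enough completes the proof. ∎
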